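# Selection without a Transport Plan: One-Sided Neighbor Lists Give Constant-Factor Wasserstein Alignment under Probability Caps

Claude

*Autonomous unpublished manuscript*

## Abstract

Task-specific data selection looks for a sampling distribution over a repository that is close to a few query examples and does not concentrate on any one candidate. Closeness is measured by optimal transport, although the right distance function is rarely known. We prove that, up to a constant factor, the distances are not needed.

Cap the probability of each candidate at $1/B$, and suppose that each query reveals only the ordered list of its $B$ nearest candidates. These lists determine one distribution that obeys the caps exactly and whose 1-Wasserstein distance to the queries is within a universal constant factor of the optimum. This holds simultaneously for every metric consistent with the lists. In the same model, every transport *plan* can be forced to lose a logarithmic factor, so selecting the data is strictly easier than matching it to the queries. We also show that the guarantee fails for shorter lists, for every higher-order Wasserstein distance, and for entropy constraints in place of caps.

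The result is information-theoretic. It produces a distribution rather than a subset, our general procedure takes exponential time, and the constant we prove is very large.

## 1 Introduction

A model is often adapted to a task by finetuning it on examples drawn from a large repository, with a few query examples to indicate what the task looks like. The TSDS framework of Liu, Karbasi and Rekatsinas [1] treats the choice of examples as regularized optimal transport and solves it with nearest-neighbor search. It allows any metric, and its experiments use both sentence embeddings and model gradients.

This freedom raises a basic question. A transport objective adds up distances, so it takes their numerical values seriously. It trades one long move against many short ones, and a move near one query against a move near another. An embedding that retrieves the right neighbors need not get any of these trade-offs right. Can nearest-neighbor retrieval by itself guarantee distribution alignment? We ask for three properties.

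(**Distribution Alignment**) The selected distribution should be nearly as close to the queries as any equally diverse distribution. This should hold in every metric that could have produced the retrieved lists.

(**Diversity**) No candidate may exceed a prescribed probability, such as $1/B$. The selection and its competitors face the same caps.

(**Retrieval Only**) The input is a matrix of neighbor indices. It contains no distances and no comparisons between different queries. Candidates rank nothing.

The natural approach is to find a transport plan that is cheap in all these metrics and to output its marginal. This cannot give a constant factor. Anari, Charikar and Ramakrishnan [2] showed that with $M$ queries, every plan can be forced to lose a factor $\Omega(\log M)$, even given complete rankings. We show that the marginal escapes this obstruction. One distribution is close to the queries in all the metrics, although the plans that certify its closeness must vary with the metric.

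Our contributions:

1. We prove that top-$B$ lists determine a selection that obeys the caps $1/B$ and is optimal in 1-Wasserstein distance, up to a universal factor, for all consistent metrics (Theorem 3.1). The theorem also covers nonuniform caps. Approximate lists cost an additive error (Corollary 3.2).
2. We derive this from a decomposition theorem for the positive part of a sum of Lipschitz functions, when their metrics share the same lists. Its constant does not depend on the number of metrics (Theorem 3.3).
3. We show that no constant factor is possible if the lists are shortened by one entry, if the transport cost is raised to a power above one, or if the caps are replaced by an entropy bound of finite order (Theorem 5.1).

## 2 Background and Overview

We first fix notation and recall the facts about transport that we need. We then state the problem.

### 2.1 Background

**Notation.** We write $[T]=\{1,\dots,T\}$, $a_+=\max(a,0)$ and $\operatorname{clip}(a)=\min(1,a_+)$. A *metric* may give distance zero to distinct points. All constants hidden by $O(\cdot)$ are universal.

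**Optimal Transport.** Let $Q$ be a set of $M$ queries and $D$ a disjoint set of $N$ candidates. Let $d$ be a metric on $Q\cup D$, and let $m$ and $p$ be distributions on $Q$ and $D$. A *plan* is a nonnegative matrix $\gamma$ with marginals $m$ and $p$. By Kantorovich–Rubinstein duality, the 1-Wasserstein distance is
$$
W_d(m,p)=\min_\gamma\sum_{q,x}\gamma_{qx}\,d(q,x)=\max_\psi\ \langle\psi,m-p\rangle ,
$$
where $\psi$ ranges over the functions on $Q\cup D$ that are 1-Lipschitz for $d$.

### 2.2 Problem Statement

We are given a query distribution $m$ and a cap $c_x\ge0$ for each candidate. Each query $q$ has an ordered list $L_q$ of distinct candidates satisfying
$$
\sum_{x\in L_q}c_x\ge1. \tag{1}
$$
The main case is $c_x=1/B$, with lists of length $B$.

Write $x\preceq_q y$ if $x\in L_q$ and $y$ equals $x$, comes later in $L_q$, or is absent from $L_q$. A metric $d$ is *consistent* if $d(q,x)\le d(q,y)$ whenever $x\preceq_q y$. Nothing is assumed about the order of two unlisted candidates.

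Let $\mathcal P$ be the set of distributions $p$ on $D$ with $p_x\le c_x$ for all $x$, and let
$$
\mathrm{OPT}_d=\min_{p\in\mathcal P}W_d(m,p).
$$
The *distortion* of $p\in\mathcal P$ is the least $\kappa\in[0,\infty]$ such that $W_d(m,p)\le\kappa\,\mathrm{OPT}_d$ for every consistent $d$.

TSDS regularizes the entries of the plan, whereas we constrain the distribution that is actually sampled. Its outputs are among our competitors. KNN-Uniform with $K$ neighbors obeys the caps $1/K$. KNN-KDE, which discounts near-duplicates, obeys caps inversely proportional to a density estimate.

### 2.3 Overview

Selection has three stages.

1. (*Retrieval*) Obtain a list satisfying (1) for each query, and discard the distances.
2. (*Probability Assignment*) Choose $p\in\mathcal P$ of least distortion.
3. (*Sampling*) Draw training examples from $p$.

Our guarantees concern the distribution $p$ from the second stage.

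## 3 Data Selection and Ordinal Transport

This section states the main guarantee and the decomposition behind it. Proofs are in Appendix A.

### 3.1 One Selection for All Consistent Metrics

**Theorem 3.1.** There is a universal constant $C$ with the following property. For all query distributions, caps and lists satisfying (1), there is $p\in\mathcal P$ such that
$$
W_d(m,p)\le C\cdot\mathrm{OPT}_d\qquad\text{for every consistent metric } d.
$$

The constant does not depend on $M$, $N$, the caps, or any dimension. In particular, suppose a loss is $L$-Lipschitz in the example for some consistent $d$. Then its means under $p$ and $m$ differ by at most $CL\cdot\mathrm{OPT}_d$, even though $d$ was unknown when $p$ was chosen.

The same $p$ tolerates errors in retrieval.

**Corollary 3.2.** Let $d$ be any metric with $d(q,x)\le d(q,y)+\varepsilon$ whenever $x\preceq_q y$. Then the distribution in Theorem 3.1 satisfies $W_d(m,p)\le C(\mathrm{OPT}_d+2\varepsilon)$.

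### 3.2 Dividing Prices among Metrics

By the minimax theorem, it suffices to compete with finitely many metrics, each carrying a Lipschitz test function. The best response fills the candidates on which the sum of the test functions is largest. The dual prices of the caps are then the positive part of that sum, after a shift. We must divide these prices among the metrics.

**Theorem 3.3.** Let $d_1,\dots,d_T$ be consistent, let $\psi_k:Q\cup D\to\mathbb R$ be 1-Lipschitz for $d_k$, and let $\Psi=\sum_k\psi_k$. Suppose every list contains a candidate with $\Psi\le0$. Then $\Psi_+=\sum_k u_k$ for functions $u_k\ge0$ satisfying
$$
u_k(q)-u_k(x)\le C\,d_k(q,x)\qquad(q\in Q,\ x\in D),
$$
where $C$ is universal and, in particular, independent of $T$.

The proof begins with two metrics, where an induction along alternating walks gives the result. The two-metric case implies that functions admitting such a decomposition can be multiplied. We then localize $\Psi$ using cutoffs, each of which is Lipschitz for a single metric. Finally, a geometric series normalizes the cutoffs into a partition of unity. Each step combines at most two metrics at a time, and the loss does not grow with $T$.

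### 3.3 Comparison with Standard Retrieval Rules

Two familiar ways of using the lists do not achieve Theorem 3.1. KNN-Uniform [1] spreads the mass of each query evenly over its first $K$ neighbors. Round-robin selection [9] lets the queries take their nearest unused candidates in turn.

**Proposition 3.4.** Take uniform $m$ and caps $1/B$. There is an instance on which KNN-Uniform either violates the caps or has infinite distortion, for every $K$. There are instances with $B=M$ on which round-robin selection in a given order has distortion at least $2^M-1$.

## 4 Computing the Probability Assignment

Only listed candidates matter. If a feasible plan sends mass from $q$ outside $L_q$, then (1) shows that $L_q$ has unused capacity. Moving mass there does not increase the cost. So an optimal plan that sends the least mass outside the lists sends none, and we may replace $D$ by $\bigcup_qL_q$. For top-$B$ lists, at most $MB$ candidates remain, however large the repository is.

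Consider the pairs $(d,\psi)$ in which $d$ is consistent and $\psi$ is 1-Lipschitz for $d$ and vanishes at a fixed point. They form a pointed polyhedral cone. Let $\mathcal R$ contain one generator of each extreme ray. Let $\mathcal V$ be the vertex set of the polytope of plans with first marginal $m$ and second marginal in $\mathcal P$. A selection of least distortion solves the linear program
$$
\min_{p\in\mathcal P,\ \kappa\ge0}\ \kappa\quad\text{subject to}\quad
\langle\psi,m-p\rangle\le\kappa\sum_{q,x}\gamma_{qx}d(q,x)\quad\text{for all }(d,\psi)\in\mathcal R,\ \gamma\in\mathcal V .
$$
Its value is at most $C$ by Theorem 3.1. It can have exponentially many constraints.

If the metrics of interest are given explicitly as $d_1,\dots,d_T$, a program of polynomial size suffices. Introduce one plan from $m$ to $p$ for each $k$, and bound its cost by $\kappa\,\mathrm{OPT}_{d_k}$. Whenever these metrics are consistent with common lists satisfying (1), the value is again at most $C$.

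## 5 Limits of the Guarantee

For $r\ge1$, the $r$-Wasserstein distance is $(\min_\gamma\sum\gamma_{qx}d(q,x)^r)^{1/r}$. In each variant below, distortion is measured against the optimum of that variant.

**Theorem 5.1.** The following hold already for uniform $m$.

- **(a)** The constant in Theorem 3.1 is at least $3$.
- **(b)** With caps $1/B$ and lists of length $B-1$, the least distortion can be infinite.
- **(c)** For every $r>1$, with caps $1/B$ and complete rankings, the least distortion for the $r$-Wasserstein distance can be $\Omega\big(M^{(r-1)/(r(r+1))}\big)$.
- **(d)** Suppose the caps are replaced by a lower bound on the Rényi entropy of any finite order, such as the Shannon entropy. Then the least distortion can be infinite, even with complete rankings.

Theorem 3.1 also cannot be strengthened to output a plan. By [2, Theorem 2], there are instances with $M=N=B$ and complete rankings on which every fractional plan costs $\Omega(\log M)\cdot\mathrm{OPT}_d$ for some consistent $d$ with $\mathrm{OPT}_d>0$.

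## 6 Related Works

**Task-Specific Data Selection.** TSDS [1] motivates our alignment objective and our use of prefetched neighbor lists. LESS [8] ranks examples by gradient similarity, and Ivison et al. [9] use round-robin retrieval. Nayak et al. [10] study the separate roles of the representation and the selection algorithm. UniPROT [11] selects uniformly weighted prototypes through partial transport. These methods work with a chosen representation, whereas our guarantee covers all metrics that agree with the lists.

**Metric Distortion.** The closest earlier work concerns matching agents to items from the agents' rankings. Caragiannis et al. [4] analyze serial dictatorship and obtain constant factors when capacities are enlarged. Anari et al. [2] prove a deterministic $O(M^2)$ upper bound and the logarithmic lower bound. Charikar et al. [3] have since obtained sublinear distortion. A bound for matching gives a bound for selection, but by [2] this route cannot yield a constant.

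Distortion $3$ is known for matching when the distances between items are given [5], for matching on a line [6], and for single-winner voting [7]. To our knowledge, no constant was known for selection in general metrics from one-sided rankings with exact caps.

**Decompositions of Lipschitz Functions.** The induction in Lemma A.1 is inspired by Frink's chain argument in metrization theory [12]. The layers in Appendix A.6 follow the idea of Whitney's decomposition [13]. Theorem 3.3 is similar in spirit to $K$-divisibility in interpolation theory [14]. We use none of these results directly.

## 7 Conclusion

Under probability caps, the queries' neighbor lists contain enough information to optimize 1-Wasserstein alignment up to a constant, even though they need not determine a good transport plan. Three questions remain open. Can constant distortion be achieved in polynomial time from the lists alone? Can it be achieved by a set of exactly $B$ examples when $M$ divides $B$? Is the best constant equal to $3$?

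## A Proofs

### A.1 Splittings

In A.1–A.6, fix consistent metrics $d_1,\dots,d_T$ and a set $Z\subseteq D$ that meets every list. Let $\hat q$ and $\operatorname{last}(q)$ be the first and last entries of $L_q$. Define
$$
\bar d=\sum_kd_k,\qquad \tau_k(q)=d_k(q,\hat q),\qquad \tau(q)=\sum_k\tau_k(q),\qquad R(q)=\bar d(q,\operatorname{last}(q)).
$$
Every consistent $d$ satisfies $d(\hat q,x)\le2d(q,x)$.

Write $\operatorname{diam}_k$ for the diameter under $d_k$. If a nonempty set $Y\subseteq D$ lies within $\bar d$-distance $r<R(q)$ of $q$, then
$$
\sum_k\operatorname{diam}_kY\le2r. \tag{2}
$$
Indeed, $Y\subseteq L_q$, and the last member of $Y$ is a farthest one from $q$ under every $d_k$.

A function $F:Q\cup D\to\mathbb R_{\ge0}$ *splits at rates* $\lambda_k(q)\ge0$ if $F=\sum_ku_k$ with $u_k\ge0$ and
$$
u_k(q)-u_k(x)\le\lambda_k(q)\,d_k(q,x)\qquad\text{for all }k,q,x.
$$
A function defined only on $D$ is always extended by $F(q)=F(\hat q)$. Rates that we do not mention are zero. Rates given for indices $k$ and $l$ are added if $k=l$. We use four elementary facts.

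- **(P1)** The pairs $(F,\lambda)$ for which $F$ splits at rates $\lambda$ form a projection of a polyhedral cone, hence a closed convex cone. So splittings can be added, integrated and passed to limits.
- **(P2)** Raising $F$ on $D$, or lowering it on $Q$ to nonnegative values, preserves splitting at the same rates.
- **(P3)** If $F(q)\le\sum_k\lambda_k\tau_k(q)$, the rates at $q$ may be taken to be $\lambda_k$, whatever the splitting is elsewhere. To see this, choose $u_k(q)\in[0,\lambda_k\tau_k(q)]$ with sum $F(q)$. In particular, the rates may be taken to be zero where $F(q)=0$.
- **(P4)** A nonnegative function on $D$ that is $\alpha$-Lipschitz for $d_k$ splits at rate $2\alpha$ for $k$.

### A.2 Two Metrics

Let $d,d'$ be consistent, and put $r(q)=(d+d')(q,\operatorname{last}(q))$. A *walk* is a sequence $x_0,q_1,x_1,\dots,q_n,x_n$ that alternates between candidates and queries. Repetitions and $n=0$ are allowed. Define
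$$
\ell_i=d(q_i,x_i),\quad \ell'_i=d'(q_i,x_{i-1}),\quad \ell=\sum_i\ell_i,\quad \ell'=\sum_i\ell_i',\quad w=\ell+\ell'.
$$
The walk is *short* if $r(q_i)>2w$ for all $i$. Subwalks of short walks are short.

**Lemma A.1.** Every short walk has an index $j$ with $d(x_0,x_j)\le2\ell$ and $d'(x_j,x_n)\le2\ell'$.

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Fix $i\in[n]$. The subwalks before and after $q_i$ give candidates $y$ and $z$ with
$$
d(x_0,y)\le2\ell_{<i},\quad d'(y,x_{i-1})\le2\ell'_{<i},\quad d(x_i,z)\le2\ell_{>i},\quad d'(z,x_n)\le2\ell'_{>i},
$$
where the subscripts denote partial sums. Hence
$$
d(q_i,z)\le\ell_i+2\ell_{>i},\qquad d'(q_i,y)\le\ell'_i+2\ell'_{<i}.
$$
If $y$ and $z$ were both absent from $L_{q_i}$, these bounds would give $r(q_i)\le2w$. So $q_i$ compares them. If $y\preceq_{q_i}z$, then
$$
d(x_0,x_i)\le d(x_0,y)+d(q_i,z)+\ell_i\le2\ell .
$$
If $z\preceq_{q_i}y$, then
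$$
d'(x_{i-1},x_n)\le\ell'_i+d'(q_i,y)+d'(z,x_n)\le2\ell'.
$$
Let $j$ be the largest index with $d(x_0,x_j)\le2\ell$. If $j=n$, we are done. Otherwise the second alternative holds for $i=j+1$. ∎

Since the lists are truncated, not every walk is short. The next lemma cuts a walk into short ones.

**Lemma A.2.** Every walk has a set $J\subseteq[n]$ with $\sum_{i\in J}r(q_i)\le12w$ such that deleting the queries at positions in $J$ leaves only short subwalks.

*Proof.* Identify an interval $I\subseteq[n]$ with its subwalk, and put $w(I)=\sum_{i\in I}(\ell_i+\ell_i')$. Set $i_0=e_0=0$. Given $i_{t-1}$, let $I_t=(i_{t-1},e_t]$ be the smallest interval starting at $i_{t-1}+1$ that is not short. Stop if there is none. Let $i_t$ be the last index in $I_t$ with $r(q_{i_t})\le4w(I_t)$. Take $J=\{i_1,i_2,\dots\}$. The remaining subwalks are short by construction.

The interval $(i_t,e_t]$ is short, so the numbers $e_t$ increase. Put $\nu_t=w((e_{t-1},e_t])$ and $\sigma_t=w((i_t,e_t])$. Then $w(I_t)=\sigma_{t-1}+\nu_t$.

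We claim that $\sigma_t\le2\nu_t$. This is clear if $i_t>e_{t-1}$. Otherwise, take $i\in I_t$ with $r(q_i)\le2w(I_t)$. Then $i_{t-1}<i\le i_t\le e_{t-1}$, so $r(q_i)>4w(I_{t-1})$. It follows that $\sigma_{t-1}\le w(I_{t-1})\le w(I_t)/2$, and hence $\sigma_t\le w(I_t)\le2\nu_t$.

Therefore $\sum_{i\in J}r(q_i)\le4\sum_tw(I_t)\le12\sum_t\nu_t\le12w$. ∎

**Lemma A.3.** Let $f,g:D\to\mathbb R$ be $\alpha$-Lipschitz for $d_k$ and $\beta$-Lipschitz for $d_l$, respectively. If $F=(f+g)_+$ vanishes on $Z$, then $F$ splits at rates $28\alpha$ for $k$ and $28\beta$ for $l$.

*Proof.* Take $d=\alpha d_k$, $d'=\beta d_l$ and $H=f+g$. On any walk,
$$
f(\hat q_i)\le f(x_i)+2\ell_i,\qquad g(\hat q_i)\le g(x_{i-1})+2\ell_i'.
$$
On a short walk, Lemma A.1 also gives $H(x_j)\le f(x_0)+g(x_n)+2w$. Thus
$$
\sum_{i=1}^nH(\hat q_i)\le\sum_{i=0}^nH(x_i)-f(x_0)-g(x_n)+2w\le\sum_{i\ne j}H(x_i)+4w\le\sum_{i=0}^nF(x_i)+4w .
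$$
Every list contains a point with $H\le0$, so $H(\hat q)\le2r(q)$. Lemma A.2 now shows that every walk satisfies
$$
28w+\sum_{i=0}^nF(x_i)-\sum_{i=1}^nH(\hat q_i)\ge0. \tag{3}
$$

For $x\in D$, let $u(x)$ be the infimum of the left side of (3) over walks starting at $x$. The walk with $n=0$ shows that $0\le u\le F$. Put $v=F-u$ on $D$. Prepending $x,q$ to walks starting at $x'$ gives
$$
u(x)\le28d'(q,x)+28d(q,x')+F(x)-H(\hat q)+u(x').
$$
Define
$$
u(q)=\min_{x'}\big[u(x')+28d(q,x')\big],\qquad v(q)=\min_x\big[v(x)+28d'(q,x)\big].
$$
These values are nonnegative, obey the required rates, and have sum at least $H(\hat q)$. Apply (P2). ∎

### A.3 Products

**Lemma A.4.** Let $f,g:D\to\mathbb R_{\ge0}$ be $\alpha$-Lipschitz for $d_k$ and $\beta$-Lipschitz for $d_l$, respectively. If $fg$ vanishes on $Z$, then $fg$ splits at rates $O(\alpha g(q))$ for $k$ and $O(\beta f(q))$ for $l$.

*Proof.* Let $\Lambda(a)=(1-|a-2|)_+$ and $\Gamma(a,b)=(\Lambda(a)+\Lambda(b)-1)_+$. The function $\Gamma$ vanishes outside $(1,3)^2$. By scaling, there is a universal $\omega_0>0$ with
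$$
\omega_0\,fg=\int_0^\infty\!\!\int_0^\infty\Gamma(f/s,\,g/t)\,ds\,dt .
$$
Each integrand vanishes on $Z$, so it splits at rates $28\alpha/s$ and $28\beta/t$ by Lemma A.3. By (P3), its rates at $q$ may be set to zero unless $f(q)/3<s<f(q)$ and $g(q)/3<t<g(q)$. Integrate using (P1). ∎

**Lemma A.5.** There is a universal $C_1\ge1$ with the following property. Suppose $F,G:D\to\mathbb R_{\ge0}$ vanish on $Z$ and split at rates $\alpha_k$ and $\beta_k$ that do not depend on $q$. Then $FG$ splits at rates $C_1\big(G(q)\alpha_k+F(q)\beta_k\big)$.

*Proof.* Let $F=\sum_ku_k$ be the splitting. On $D$, define
$$
\tilde u_k(x)=\max_q\big(u_k(q)-\alpha_kd_k(q,x)\big)_+ .
$$
This function is $\alpha_k$-Lipschitz for $d_k$ and is at most $u_k$ on $D$. Also $\tilde u_k(\hat q)\ge u_k(q)-\alpha_k\tau_k(q)$. So $\tilde F=\sum_k\tilde u_k$ satisfies
$$
0\le\tilde F\le F,\qquad F(q)-\tilde F(q)\le\sum_k\alpha_k\tau_k(q).
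$$
Define $\tilde G=\sum_l\tilde v_l$ in the same way.

Apply Lemma A.4 to each product $\tilde u_k\tilde v_l$ and sum. This splits $\tilde F\tilde G$ at rates $O(G(q)\alpha_k+F(q)\beta_k)$. The remainder $FG-\tilde F\tilde G$ is nonnegative, and its value at $q$ is at most $\sum_k(G(q)\alpha_k+F(q)\beta_k)\tau_k(q)$. It is covered by (P3). ∎

### A.4 Local Scales

The next lemma measures how much each metric contributes to $\bar d$ at a given scale and location.

**Lemma A.6.** Let $h>0$, and let $A\subseteq Q$ satisfy $R(q)>5h$ for all $q\in A$. There are functions $s_k:D\to\mathbb R_{\ge0}$, each 1-Lipschitz for $d_k$, with the following properties.

- **(a)** $\sum_ks_k(\hat q)\ge h-\tau(q)$ for $q\in A$.
- **(b)** $d_k(q,y)\le s_k(\hat q)+\tau_k(q)$ for all $q\in A$ and $y\in D$ with $\bar d(q,y)<h$.
- **(c)** If $s_k(x)>0$, then some $q\in A$ has $\bar d(q,y)<h$ for all $y\in D$ with $d_k(x,y)<s_k(x)$.
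- **(d)** $\sum_ks_k\le12h$ on $D$.

*Proof.* Take $s_k=0$ if $A$ is empty. For $q\in A$, let $y_q$ be the first entry of $L_q$ with $\bar d(q,y_q)\ge h$. Then $y_q\preceq_q y$ exactly when $\bar d(q,y)\ge h$. Put $t_q=h/\bar d(q,y_q)\le1$.

Let $a_k(q)$ be the largest of $t_qd_k(q,y_q)$ and the numbers $d_k(q,y)$ with $\bar d(q,y)<h$. Note that $a_k(q)\le d_k(q,y_q)$. Define
$$
s_k(x)=\max_{q\in A}\big(a_k(q)-d_k(q,x)\big)_+ .
$$
Properties (a) and (b) follow from $s_k(\hat q)\ge a_k(q)-\tau_k(q)$. For (c), take a maximizing $q$. Then $d_k(q,y)<a_k(q)\le d_k(q,y_q)$, which forces $\bar d(q,y)<h$.

For (d), fix $x$. By the same reasoning, only queries in $A_x=\{q\in A:\bar d(q,x)<h\}$ contribute to $s_k(x)$. We may assume $A_x\ne\emptyset$. Let $Y=\{y\in D:\bar d(x,y)\le4h\}$. By (2), $\sum_k\operatorname{diam}_kY\le10h$.

For $q\in A_x$, each number in the definition of $a_k(q)$ exceeds $d_k(q,x)$ by at most $\operatorname{diam}_kY$. The only possible exception is $t_qd_k(q,y_q)$ when $\bar d(q,y_q)>3h$. If such queries exist, choose one that minimizes $\Delta=\bar d(q,y_q)$, and let $z$ be its point $y_q$. Every such $q$ has $\bar d(q,z)\ge\Delta-2h>h$, so $y_q\preceq_qz$. Hence
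$$
t_qd_k(q,y_q)-d_k(q,x)\le t_q\big(d_k(q,z)-d_k(q,x)\big)\le\frac h\Delta\,d_k(x,z).
$$
The right side sums over $k$ to at most $h(\Delta+h)/\Delta\le2h$. ∎

### A.5 Localizing with One Metric

**Lemma A.7.** Let $h,\theta>0$ and $l\in[T]$. Let $b:D\to[0,1]$ be $(1/\theta)$-Lipschitz for $d_l$ and vanish on $Z$. Put $X=\{x\in D:b(x)>0\}$ and $Y(x)=\{y\in D:d_l(x,y)\le2\theta\}$. Assume the following.

- **(i)** For each $x\in X$, some query $q$ with $R(q)>h$ has $\bar d(q,y)<h$ for all $y\in Y(x)$.
- **(ii)** Every query with $\hat q\in X$ has $\tau(q)\le h$ and $R(q)>15h$.

Let $H=\sum_k\phi_k$, where $\phi_k:D\to\mathbb R$ is 1-Lipschitz for $d_k$. If $41h\le H\le202h$ on $X$, then $bH$ splits at rates $O\big(1+\frac h\theta\mathbf 1[k=l]\big)$.

*Proof.* Apply Lemma A.6 at scale $3h$ to $A=\{q:\hat q\in X\}$, and add $h/T$ to each resulting function. This gives positive functions $r_k$, each 1-Lipschitz for $d_k$, with $\sum_kr_k\le37h$. Define
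$$
\chi_k=\phi_k-r_k,\qquad \mu_k(x,t)=\min\{\chi_k(y):y\in D,\ d_l(x,y)\le t\theta\},
$$
$$
f_k(x)=\int_0^1\mu_k(x,t)\,dt,\qquad G_k=\phi_k-f_k\ge0,\qquad f=\sum_kf_k .
$$
Then $bH=bf+\sum_kbG_k$. We split these terms separately.

*The term $bf$.* Each $\chi_k$ is 2-Lipschitz for $d_k$. By (i) and (2), every $x\in X$ satisfies
$$
\sum_k\big(\mu_k(x,0)-\mu_k(x,2)\big)\le\sum_k\big(\chi_k(x)-\mu_k(x,2)\big)\le4h .
$$
Thus $\sum_kG_k\le41h$ and $0\le f\le202h$ on $X$.

Take $x\in X$ and $x'\in D$, and put $\delta=d_l(x,x')/\theta$. If $\delta\ge1$ or $x'\notin X$, then $(bf)(x)-(bf)(x')\le202h\delta$. Otherwise, $\mu_k(x',t)\ge\mu_k(x,t+\delta)$ gives
$$
f(x)-f(x')\le\delta\sum_k\big(\mu_k(x,0)-\mu_k(x,2)\big)\le4h\delta,
$$
so $(bf)(x)-(bf)(x')\le206h\delta$. Hence $bf$ is nonnegative and $O(h/\theta)$-Lipschitz for $d_l$, and (P4) applies.

*The term $bG_k$.* Fix $k$. For $s\in\mathbb R$, define
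$$
\eta_s=\operatorname{clip}\Big(\frac{\phi_k+r_k-s}{2r_k}\Big),\qquad
\zeta_s(x)=\max\Big(\{0\}\cup\Big\{1-\frac{d_l(x,y)}\theta:\chi_k(y)<s\Big\}\Big).
$$
The number $\zeta_s(x)$ is the length of $\{t\in[0,1]:\mu_k(x,t)<s\}$. Also $\eta_s(x)=1$ for $s\le\chi_k(x)$, and $\zeta_s(x)=1$ for $s>\chi_k(x)$. Integrating over these two ranges gives
$$
\int_{\mathbb R}\eta_s\zeta_s\,ds=(\chi_k-f_k)+r_k=G_k .
$$

Choose a partition of unity $(\pi_i)_{i\in\mathbb Z}$ on $(0,\infty)$ in which $\pi_i$ is supported on $[2^{i-1},2^{i+1}]$ and is $O(2^{-i})$-Lipschitz. The map
$$
(a,r)\mapsto\pi_i(r)\operatorname{clip}\Big(\frac{a+r-s}{2r}\Big)
$$
is $O(2^{-i})$-Lipschitz on $\mathbb R\times(0,\infty)$, because the clipped factor varies only where $|a-s|\le r$. So $\pi_i(r_k)\eta_s$ is $O(2^{-i})$-Lipschitz for $d_k$. The function $b\zeta_s$ is $(2/\theta)$-Lipschitz for $d_l$ and vanishes on $Z$. Both take values in $[0,1]$.

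Apply Lemma A.4 to their product, using zero rates where the product vanishes. Then sum over $i$ and integrate over $s$. This splits $bG_k$, with zero rates unless $\hat q\in X$. For $\hat q\in X$, the rates are
$$
O\big(\xi/r_k(\hat q)\big)\text{ for }k\qquad\text{and}\qquad O(\xi/\theta)\text{ for }l,
$$
where $\xi$ is the length of $\{s:\eta_s(\hat q)\zeta_s(\hat q)>0\}$.

For $y\in Y(\hat q)$, assumptions (i) and (ii) give $\bar d(q,y)<3h$. Lemma A.6(b) then gives $d_k(\hat q,y)\le r_k(\hat q)+2\tau_k(q)$. Therefore
$$
\xi\le2r_k(\hat q)+\chi_k(\hat q)-\mu_k(\hat q,1)\le4r_k(\hat q)+4\tau_k(q).
$$
If $\tau_k(q)\le r_k(\hat q)$, the rates are $O(1)$ for $k$ and $O(r_k(\hat q)/\theta)$ for $l$. Otherwise $(bG_k)(q)\le\xi\le8\tau_k(q)$, and (P3) replaces the rates at $q$ by the single rate $8$ for $k$.

Summing over $k$ and using $\sum_kr_k\le37h$ completes the proof. ∎

### A.6 Proof of Theorem 3.3

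Take $Z=\{x\in D:\Psi(x)\le0\}$. Let $F$ be the restriction of $\Psi_+$ to $D$, extended as usual. Since $\Psi_+(q)\le F(q)+\tau(q)$, it suffices by (P1)–(P3) to split $F$ at rates $O(1)$.

*Layers.* For $j\in\mathbb Z$, let $h_j=2^j$ and
$$
A_j=\{q:\ 100h_j\le\Psi(\hat q)<200h_j,\ \ \tau(q)\le h_j/2\}.
$$
A query in no $A_j$ has $F(q)\le400\tau(q)$, so (P3) covers it. Remove these queries from $Q$. If no query remains, we are done. Since every list meets $Z$, each $q\in A_j$ has $R(q)\ge\Psi(\hat q)-\tau(q)\ge99h_j$.

Let $s^j_k$ be the functions given by Lemma A.6 for $h_j$ and $A_j$. Put $s^j=\sum_ks^j_k$ and $X_j=\{x\in D:s^j(x)>0\}$. By Lemma A.6(c),
$$
98h_j<\Psi<202h_j\quad\text{on }X_j. \tag{4}
$$
So $X_j$ avoids $Z$, and $X_j\cap X_{j'}=\emptyset$ when $|j-j'|\ge2$. If $\hat q\in X_j$, then $q\in A_{j'}$ for some $j'$ with $|j-j'|\le1$. Hence
$$
\tau(q)\le h_j\quad\text{and}\quad R(q)\ge49h_j\qquad\text{whenever }\hat q\in X_j. \tag{5}
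$$
Define
$$
S=\frac1{400}\sum_j\frac{s^j}{h_j}.
$$
Lemma A.6(d) gives $S\le1/2$ on $D$, and Lemma A.6(a) gives $S\ge1/800$ on $Q$.

*Local pieces.* Fix $j$, $l\in[T]$ and $\theta>0$. Define
$$
b=\big(1-|s^j_l/\theta-4|\big)_+,\qquad b^*=\operatorname{clip}(s^j_l/\theta-2),\qquad \alpha_k=1+\frac{h_j}\theta\mathbf 1[k=l].
$$
Then $b^*=1$ wherever $b>0$. Both cutoffs satisfy the hypotheses of Lemma A.7 with $h=h_j$, by Lemma A.6(c) and (5). By (4), $bF$ splits at rates $O(\alpha_k)$.

On $X_j$ we have
$$
100h_j(1-S)=100h_j-\frac14\sum_k\sum_{|j'-j|\le1}\frac{h_j}{h_{j'}}\,s_k^{j'} .
$$
The term belonging to $k$ is 1-Lipschitz for $d_k$, and the total lies in $[50h_j,100h_j]$ on $X_j$. So Lemma A.7 also shows that $E=b^*(1-S)$ splits at rates $O(\alpha_k/h_j)$. Note that $E<1$ on $D$ and $E\le1-1/800$ on $Q$.

*Dividing by $S$.* Choose a universal integer $n_0$ with $(1-1/800)^{n_0}\le1/(4C_1)$, and let $P=E^{n_0}$. By Lemma A.5, $P$ splits at rates $\beta_k=O(\alpha_k/h_j)$.

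By induction, $P^n$ splits at rates $2^{1-n}\beta_k$ for all $n\ge1$. Indeed, Lemma A.5 applied to $P^n\cdot P$ gives rates at most $(2^{-1-n}+4^{-n})\beta_k\le2^{-n}\beta_k$. Thus $U=\sum_{n\ge1}P^n$ splits at rates $2\beta_k$, and $U\le1$ on $Q$.

Interpret $bF/S$ as zero where $b=0$. Then
$$
\frac{bF}S=bF\sum_{n\ge0}E^n=bF\,(1+E+\dots+E^{n_0-1})(1+U).
$$
Expanding gives a bounded number of products, each with a bounded number of factors. Since $bF\le202h_j$, Lemma A.5 shows that $bF/S$ splits at rates $O(\alpha_k)$. By (P3), its rates at $q$ may be set to zero unless
$$
s^j_l(\hat q)/5<\theta<s^j_l(\hat q)/3. \tag{6}
$$

*Reassembling.* Now write $b=b_{j,l,\theta}$. By scaling, $\int_0^\infty b_{j,l,\theta}\,d\theta=\omega_1s^j_l$ for a universal $\omega_1>0$. Therefore
$$
F\cdot\mathbf 1[S>0]=\sum_j\sum_l\frac1{400\,\omega_1h_j}\int_0^\infty\frac{b_{j,l,\theta}\,F}{S}\,d\theta .
$$
By (P1) and (6), this function splits, with rate for $k$ at $q$ at most
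$$
O(1)\sum_{j:\ \hat q\in X_j}\Big(\sum_l\frac{s^j_l(\hat q)}{h_j}+\ln\frac53\Big).
$$
There are at most two such $j$, and each inner sum is at most $12$. So all rates are $O(1)$. Since $S>0$ on $Q$, (P2) gives the same rates for $F$. ∎

### A.7 Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* Let $C$ be the constant of Theorem 3.3. We need $p\in\mathcal P$ with $\langle\psi,m-p\rangle\le C\,\mathrm{OPT}_d$ for every consistent $d$ and every $\psi$ that is 1-Lipschitz for $d$.

Suppose there is none. Since $\mathcal P$ is compact, finitely many of these inequalities are already infeasible. By the minimax theorem, some convex combination of them is violated by every $p\in\mathcal P$. Absorb its weights into the pairs $(d_k,\psi_k)$ and put $\Psi=\sum_k\psi_k$. Then
$$
\langle\Psi,m-p\rangle>C\sum_k\mathrm{OPT}_{d_k}\qquad\text{for all }p\in\mathcal P. \tag{7}
$$

Let $t$ be the largest number such that the candidates with $\Psi\ge t$ have total cap at least $1$. Subtracting $t$ from $\psi_1$, we may assume $t=0$. The candidates with $\Psi>0$ then have total cap less than $1$. By (1), every list contains a candidate with $\Psi\le0$, so Theorem 3.3 applies.

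Choose $p\in\mathcal P$ that fills the caps where $\Psi>0$ and puts the remaining mass where $\Psi=0$. Then
$$
\langle\Psi,m-p\rangle\le\sum_qm_q\Psi_+(q)-\sum_xc_x\Psi_+(x)=\sum_k\Big(\sum_qm_qu_k(q)-\sum_xc_xu_k(x)\Big).
$$
Let $\gamma^k$ be a plan attaining $\mathrm{OPT}_{d_k}$. Since $u_k\ge0$ and $\gamma^k$ respects the caps, the $k$th term is at most
$$
\sum_{q,x}\gamma^k_{qx}\big(u_k(q)-u_k(x)\big)\le C\,\mathrm{OPT}_{d_k}.
$$
This contradicts (7). ∎

*Proof of Corollary 3.2.* For $q\in Q$ and $y\in D$, set
$$
d'(q,y)=d'(y,q)=\varepsilon+\max\Big(d(q,y),\ \max_{x\preceq_qy}d(q,x)\Big).
$$
On all other pairs of distinct points, set $d'=d+\varepsilon$. Then $d+\varepsilon\le d'\le d+2\varepsilon$ on distinct points, so $d'$ satisfies the triangle inequality. It is consistent by construction. Hence
$$
W_d(m,p)\le W_{d'}(m,p)\le C\,\mathrm{OPT}_{d'}\le C(\mathrm{OPT}_d+2\varepsilon).\qquad∎
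$$

### A.8 Proofs of Proposition 3.4 and Theorem 5.1

*Proof of Proposition 3.4.* On the real line, place queries at $0,0,10$ and candidates at $0,0,10,11$, with $B=3$. Give the first two queries the same list. The optimum is zero. Taking $K=1$ violates a cap, and every $K\ge2$ puts positive mass at $11$.

For round-robin selection, we add one candidate to the serial dictatorship example of [4]. Place the queries, in order, at $1,2,4,\dots,2^{M-1}$. Place the candidates at $0,2,4,\dots,2^M$, and break ties to the right. The rule selects $2,4,\dots,2^M$, whose mean exceeds that of the queries by $(2^M-1)/M$. Selecting $0$ in place of $2^M$ costs only $1/M$. ∎

*Proof of Theorem 5.1.*

**(a)** Let $B=M\ge2$. Every list begins with the same $M-1$ candidates, and the list of $q_i$ ends with a private candidate $y_i$. Any $p\in\mathcal P$ gives total mass $t\ge1/M$ to the private candidates. Choose $i$ with $p_{y_i}\le t/M$.

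Take a star with $M$ arms of length $2$, and put $y_1,\dots,y_M$ at their tips. Put $q_i$ at the midpoint of arm $i$ and everything else at the center. This metric is consistent, and $\mathrm{OPT}_d\le1/M$. The test function $d(\cdot,y_i)$ gives
$$
W_d(m,p)\ge\frac1M+2t-4p_{y_i}\ge\frac{3-4/M}M .
$$
Let $M\to\infty$.

**(b)** Take one query and $B+1$ candidates. Any $p\in\mathcal P$ gives positive mass to one of the two unlisted candidates. Put that candidate at distance $1$ from the query and all the others at distance $0$. The optimum is zero, but the cost of $p$ is positive.

**(c)** Let $M=B=n+1$ and $s=n^{2/(r+1)}$. Place the queries at $1,2,\dots,n,n$ and the candidates at $0,1,\dots,n,n+s$. The metrics
$$
d(x,y)=|x-y|\qquad\text{and}\qquad d'(x,y)=\lceil|x-y|/s\rceil
$$
are consistent with the same complete rankings. We compare $r$th powers of costs. Under $d$, the optimum is at most $n/M$, by moving $n$ queries one step left. Under $d'$, it is at most $1/M$, by moving one query to $n+s$.

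If $p_{n+s}\ge1/(2M)$, then $p$ costs at least $s^r/(2M)$ under $d$. Otherwise, the candidates $0,\dots,n$ have total unused capacity less than $1/(2M)$. So $p([0,t])-m([0,t])\ge1/(2M)$ for all $0\le t<n$, and every plan has $d$-cost at least $n/(2M)$. Since $(d')^r\ge d/s$, the cost of $p$ under $d'$ is at least $n/(2sM)$.

The $r$th power of the distortion is therefore at least
$$
\tfrac12\min(s^r/n,\ n/s)=\tfrac12\,n^{(r-1)/(r+1)} .
$$

**(d)** Take two queries, with rankings $(x,x',y,y')$ and $(y,y',x,x')$. Require $p$ to have at least the entropy of $(\frac12,\frac14,\frac14)$. For every finite order, this exceeds $\log2$.

On the line, put the first query together with $x$ and $x'$ at $0$. Put the second query together with $y$ at $2$, and put $y'$ at $3$. This metric is consistent and has optimum zero, so finite distortion forces $p_{y'}=0$. By symmetry it also forces $p_{x'}=0$. The entropy of $p$ is then at most $\log2$, a contradiction. ∎
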